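# A Short Proof of the Gap between $L_2$ and Maximum-Likelihood Factorizations under Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hazan and Shashua showed that, under additive noise of magnitude $\epsilon$, (i) the $L_2$ fit of a low-rank probability matrix errs by at most $2\sqrt{\epsilon}$ in each entry, whereas (ii) the error in the factors of the rank-1 Maximum-Likelihood fit can be as large as the factors themselves. We give a short, self-contained proof of both parts. The proof of (i) is the known argument, condensed to one line. The substantial simplification is in (ii), where we replace a perturbation analysis and a concentration argument for all row and column sums by one application of Chebyshev's inequality. The new argument also covers every rank and arrays of every order.

## 1 Introduction

Consider fitting an aspect model to a $d$-way data array $G$:

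$$\min_{P\in\mathcal Q}\ loss(G,P), \tag{1}$$

where $\mathcal Q$ consists of the probability arrays that are sums of $k$ non-negative rank-1 terms:

$$\mathcal Q=\Big\{P=\sum_{j=1}^k\otimes_{i=1}^d\mathbf u_i^j\ :\ \mathbf u_i^j\ge 0,\ \text{ the entries of }P\text{ sum to }1\Big\}. \tag{2}$$

Normalizing the vectors shows that $\mathcal Q$ is the family of mixtures of $k$ product distributions. The $L_2$ loss is $\|G-P\|_F^2$. For $G\ge0$, the relative entropy loss is $D(G,P)=\sum_x G_x\log(G_x/P_x)$, where $x$ runs over the positive entries of $G$. Its minimizers are the Maximum-Likelihood (ML) solutions, and the case $d=2$ is pLSA (Hofmann, 1999). Both minima are attained because $\mathcal Q$ is compact and the losses are lower semicontinuous.

The main theoretical result of Hazan and Shashua (2007), cited below as HS, contrasts the two losses when $G$ is a member of $\mathcal Q$ plus bounded noise. The $L_2$ solution stays close to the truth (HS, Proposition 1), and the ML solution does not (HS, Corollary 1, derived from their Propositions 2 and 3). Hazan et al. (2007) study the related question of robustness under the Tsallis divergence.

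The two tools we use are known. The $L_2$ bound rests on comparing the loss of the minimizer with the loss of the truth. HS argue this way, and the same comparison gives the "slow rate" of $\ell_1$-constrained least squares (Rigollet & Hütter, 2023, Theorem 2.4; see also Chatterjee, 2013). The ML bound rests on the fact that an ML solution has the same marginals as the normalized data (Finesso & Spreij, 2006; Ho & Van Dooren, 2008; for rank-1 tensors, Huang & Sidiropoulos, 2017). HS use the rank-1 case of this fact without proof. We prove it by one step of proportional fitting (Deming & Stephan, 1940).

This note contributes the following.

**[1]:** We simplify the ML half. HS expand the *error* of the ML solution around the truth and isolate two remainder terms. To bound these, they split the entries into small and large ones, estimate expectations through the number of small entries, and invoke concentration of all row sums, all column sums and the total. We bound the *solution itself*. Its row sums are those of the data divided by the total mass. The numerator has a trivial deterministic bound, so the total mass is the only random quantity to estimate.

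**[2]:** The simpler argument proves more. It holds for every $k$ and $d$, gives an explicit bound for each array size, and determines the error of the fitted array as well as that of its marginals.

For the $L_2$ half we claim no new idea. The proof in HS is already a few lines long, and ours is a shorter arrangement of it. We add an example showing that the bound is nearly optimal.

We work with matrices until Section 4, which treats tensors.

## 2 The Two Losses under Additive Noise

Let $P_0\in\mathcal Q$ and $G=P_0+E$ with $\|E\|_\infty\le\epsilon$, where $\|\cdot\|_\infty$ denotes the largest absolute entry. For a solution $P^*$ of eqn. 1, write

$$\mathbf p_0=P_0\mathbf 1,\qquad \mathbf q_0=P_0^\top\mathbf 1,\qquad \mathbf p^*=P^*\mathbf 1,\qquad \mathbf q^*=P^{*\top}\mathbf 1 .$$

When $k=1$ these marginals are the factors: $P_0=\mathbf p_0\mathbf q_0^\top$ and $P^*=\mathbf p^*\mathbf q^{*\top}$.

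We call the noise *uniform* if $\epsilon>0$ and the entries $E_{ij}$ are independent, each uniformly distributed on $[-\min\{\epsilon,P_{0ij}\},\,\epsilon]$. This interval is the range permitted by $|E_{ij}|\le\epsilon$ and $G_{ij}\ge0$, and it is the model HS use in proving their Proposition 3.

**Theorem 1** *Let the rank $k$ be arbitrary.*

*(a) For every such $E$, every $L_2$ solution satisfies*

$$\|P_0-P^*\|_\infty\le2\sqrt\epsilon .$$

*(b) Let the matrices be $n\times n$ and the noise uniform. With probability at least $1-16/n^2$, every ML solution satisfies*

$$\|\mathbf p^*\|_\infty,\ \|\mathbf q^*\|_\infty,\ \|P^*\|_\infty\ \le\ \frac4n+\frac4{n^2\epsilon}. \tag{3}$$

*Consequently, if $n\to\infty$ with $\epsilon$ fixed, or more generally with $n^2\epsilon\to\infty$, then with probability one the differences*

$$\|\mathbf p_0-\mathbf p^*\|_\infty-\|\mathbf p_0\|_\infty,\qquad \|\mathbf q_0-\mathbf q^*\|_\infty-\|\mathbf q_0\|_\infty,\qquad \|P_0-P^*\|_\infty-\|P_0\|_\infty \tag{4}$$

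*all tend to zero.*

**Proof:** given in Appendix A. □

Part (a) is Proposition 1 of HS. The first two limits in part (b), for $k=1$, are their Corollary 1. Thus an entry of $P_0$ that is much larger than $\sqrt\epsilon$ survives the $L_2$ fit at every array size, while the ML fit erases it as the array grows.

The only property of ML solutions that we need is the known one mentioned above.

**Lemma 1** *Let $G\ge0$ have total mass $S=\mathbf 1^\top G\mathbf 1>0$. Every ML solution has $\mathbf p^*=G\mathbf 1/S$ and $\mathbf q^*=G^\top\mathbf 1/S$.*

**Proof:** given in Appendix A. □

## 3 On the Hypotheses and the Constants

This section compares Theorem 1 with the statements in HS. The proof of the theorem does not depend on it.

HS assume that the number $\beta$ of entries of $P_0$ below $\epsilon$ is super-linear in $n$. At most $1/\epsilon$ entries of a probability matrix can reach $\epsilon$, so $\beta\ge n^2-1/\epsilon$. For fixed $\epsilon$ the assumption therefore always holds. If $\epsilon$ may depend on $n$, the assumption is not sufficient, and the condition $n^2\epsilon\to\infty$ cannot be dropped.

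**Example 1** *Let $k=1$, let $P_0$ have all its mass in entry $(1,1)$, and let the noise be uniform with $\epsilon\le1$. Then $\beta=n^2-1$. If $n^2\epsilon$ stays bounded, the first difference in eqn. 4 does not tend to zero.*

**Proof:** given in Appendix B. □

The two auxiliary propositions of HS concern the quantities $\alpha_1=\|E\mathbf 1\|_\infty/S$ and $\alpha_2=\|E^\top\mathbf 1\|_\infty/S$. We need neither, but Appendix B recovers the first and proves $\alpha_i\le4/n$ with high probability in place of the second. For fixed $\epsilon$ this has the same order as the bound printed in HS. That printed bound fails, if read literally, for the matrix of Example 1.

Finally, the constant 2 in part (a) cannot be lowered below $\sqrt3$, even for rank-1 matrices.

**Example 2** *Let $k=1$, $0<\epsilon\le1/3$ and $m\ge1$. There are $2\times(m+1)$ matrices $P_0\in\mathcal Q$ and $E$, with $\|E\|_\infty=\epsilon$, for which every $L_2$ solution satisfies*

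$$\|P_0-P^*\|_\infty\ge\sqrt{3\epsilon}-\frac8{m\epsilon}.$$

**Proof:** given in Appendix B. □

## 4 From Matrices to Tensors

The proof of part (a) uses only that $P_0$ and $P^*$ are probability arrays and that $P^*$ fits $G$ at least as well as $P_0$ does. It therefore holds unchanged for every $d$.

For part (b), take $d$-way arrays of side $n$ and replace rows by slices, where a slice is obtained by fixing one index. Rescaling the slices along one index rescales the coordinates of one vector in each term of eqn. 2, so the proof of Lemma 1 applies to each of the $d$ marginals. A slice of $G$ has mass at most $1+n^{d-1}\epsilon$. The Chebyshev step, now over $n^d$ entries, gives $S\ge n^d\epsilon/4$ with probability at least $1-16/n^d$. On this event, every slice sum of an ML solution, and hence every entry, is at most

$$\frac4n+\frac4{n^d\epsilon}.$$

For $d\ge2$ the almost sure limits follow as before whenever $n^d\epsilon\to\infty$.

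## 5 Summary

Both halves of the theorem come from counting mass. In the $L_2$ comparison, the noise is paired with two arrays of unit mass, so it contributes at most $4\epsilon$ regardless of the number of entries. The ML solution must reproduce the normalized marginals of the data. Each row then has mass at most $1+n\epsilon$ out of a total of at least $n^2\epsilon/4$, so no entry can remain large.

## A Proof of the Theorem

**Proof of Theorem 1(a):** Put $\Delta=P^*-P_0$. Since $P_0\in\mathcal Q$, optimality gives $\|\Delta-E\|_F^2\le\|E\|_F^2$. Expanding the square gives the second inequality in

$$\|\Delta\|_\infty^2\ \le\ \sum_{ij}\Delta_{ij}^2\ \le\ 2\sum_{ij}E_{ij}\Delta_{ij}\ \le\ 2\epsilon\sum_{ij}(P^*_{ij}+P_{0ij})\ =\ 4\epsilon. \qquad\square$$

**Proof of Lemma 1:** Put $\mathbf r=G\mathbf 1/S$. The uniform matrix has finite loss, hence so does $P^*$, and so $p_i^*>0$ whenever $r_i>0$. Multiply row $i$ of $P^*$ by $r_i/p_i^*$, or by zero if $r_i=0$. Rank-1 terms remain rank-1 and the new total is $\sum_i r_i=1$, so the resulting matrix $P'$ lies in $\mathcal Q$. By optimality and $\log t\le t-1$,

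$$0\le D(G,P')-D(G,P^*)=S\sum_{r_i>0}r_i\log\frac{p_i^*}{r_i}\le S\sum_{r_i>0}(p_i^*-r_i)\le0 .$$

Equality in $\log t\le t-1$ requires $t=1$, so $p_i^*=r_i$ whenever $r_i>0$. Both are probability vectors, so $\mathbf p^*=\mathbf r$. The same argument applies to columns. □

**Proof of Theorem 1(b):** Each $G_{ij}$ is uniform on an interval whose left end is at least $0$ and whose right end is at least $\epsilon$, so its mean is at least $\epsilon/2$. Its variance is at most $\epsilon^2$, since $|E_{ij}|\le\epsilon$. Chebyshev's inequality for the total mass $S$ gives

$$\Pr\big[S<n^2\epsilon/4\big]\le\frac{n^2\epsilon^2}{(n^2\epsilon/4)^2}=\frac{16}{n^2}.$$

Outside this event, Lemma 1 gives

$$0\le P^*_{ij}\le p_i^*=\frac{(G\mathbf 1)_i}{S}\le\frac{1+n\epsilon}{n^2\epsilon/4},$$

and likewise for $q_j^*$. This is eqn. 3. By the triangle inequality, the same bound holds for the absolute value of each difference in eqn. 4. Since $\sum_n16/n^2<\infty$, the Borel–Cantelli lemma shows that, with probability one, the bound holds for all large $n$. It tends to zero when $n^2\epsilon\to\infty$. □

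## B Proofs for Section 3

**Proof of Example 1:** Suppose $n^2\epsilon\le C$. Then $G_{11}\ge1-\epsilon$ and $S\le1+C$, so Lemma 1 gives

$$\|\mathbf p_0-\mathbf p^*\|_\infty=1-p_1^*\le1-\frac{1-\epsilon}{1+C}.$$

The right side tends to $C/(1+C)$, whereas $\|\mathbf p_0\|_\infty=1$. □

**The auxiliary propositions of HS:** Put $\gamma=\mathbf 1^\top E\mathbf 1$, so that $S=1+\gamma$. Lemma 1 gives $\mathbf p_0-\mathbf p^*=(\gamma\mathbf p_0-E\mathbf 1)/S$. As in HS, the triangle inequality yields

$$\Big|\,\|\mathbf p_0-\mathbf p^*\|_\infty-\frac{|\gamma|}{1+\gamma}\|\mathbf p_0\|_\infty\Big|\le\alpha_1,$$

and similarly for $\mathbf q$ with $\alpha_2$. For $k=1$ we have $P_0-P^*=(\mathbf p_0-\mathbf p^*)\mathbf q_0^\top+\mathbf p^*(\mathbf q_0-\mathbf q^*)^\top$, so

$$\|P_0-P^*\|_\infty\le\|\mathbf p_0-\mathbf p^*\|_\infty+\|\mathbf q_0-\mathbf q^*\|_\infty .$$

These inequalities imply Proposition 2 of HS. On the event $S\ge n^2\epsilon/4$ we also have $\alpha_i\le n\epsilon/S\le4/n$.

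Proposition 3 of HS states that $\alpha_i\le\epsilon\min\{\beta,n\}/(\epsilon\beta+1)$ with high probability. For the matrix of Example 1 with fixed $\epsilon\le1$, this bound is at most $1/n$. Write $\mathbf e=E\mathbf 1$. The inequality $\alpha_1\le1/n$ implies $\sum_i(\max_l e_l-e_i)\le1$, and hence $|e_2-e_3|\le1$. But $e_2-e_3$ is a sum of $n$ i.i.d. centered variables of variance $\epsilon^2/6$. By the central limit theorem, the probability of this event tends to zero. □

**Proof of Example 2:** Put $t=\sqrt{3\epsilon}$. Let $P_0$ have first row $(t,\frac{1-t}m,\dots,\frac{1-t}m)$ and second row zero. Let $E$ equal $-\epsilon$ on the first row and $\epsilon$ on the second. This is allowed, since part (a) places no sign condition on $G$.

Every $P\in\mathcal Q$ has the form $(a,1-a)^\top\mathbf v^\top$, with $0\le a\le1$ and $\mathbf v$ a probability vector. Up to an additive constant, its loss is

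$$F(P)=\|P-P_0\|_F^2+4\epsilon a .$$

The choice $a=0$, $\mathbf v=(0,\frac1m,\dots,\frac1m)$ gives $F\le t^2+2/m$. For a lower bound, keep only the first column in the norm and use $a^2+(1-a)^2\ge4a/5$:

$$F(P)\ge t^2+a\Big(\frac45v_1^2-2tv_1+4\epsilon\Big)\ge t^2+a\Big(4\epsilon-\frac54t^2\Big)=t^2+\frac{a\epsilon}4 .$$

A minimizer therefore has $a\le8/(m\epsilon)$. Its $(1,1)$ entry is at most $a$, while that of $P_0$ is $t$. □
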